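\documentclass[letterpaper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}

\title{Universality and Size of Input-Switched Simple Cycle Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Simple Cycle Reservoir (SCR) joins its neurons in one ring with one weight
and receives its input through weights $\pm1$. SCRs approximate every
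contractive linear reservoir, and so are universal once a nonlinear readout is
attached. State-affine reservoirs and selective state-space models produce
their nonlinearity inside the dynamics, through a coupling matrix that depends
on the input. These matrices need not commute, which puts them outside the
existing theory of SCRs.

We prove that every contractive reservoir of this kind is simulated by an SCR
in which the input only selects the order of the neurons around the ring. For a
target of dimension $n\ge7$ and memory time $T$, at fixed relative accuracy,
$O(T^{\frac{n-1}{2}+\frac{2}{n-1}}\log T)$ neurons suffice. The decoding is
linear, and one bank of rings serves all targets. We also prove that order
$T^{\frac{n-1}{2}}$ neurons are necessary at bounded readout gain, even if the
rings are replaced by arbitrary complex matrices that contract the $\ell^1$
norm. This determines the exponent of the optimal size to within $2/(n-1)$.
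The main tool is a simultaneous approximate dilation of all $n\times n$
contractions to full-cycle permutations.
\end{abstract}

\maketitle

\section{Introduction}

A reservoir computer drives a fixed dynamical system with an input stream and
trains only a static map from the state to the output. A basic question is how
simple the dynamical system can be. Rodan and Ti\v{n}o \cite{RT} proposed the
Simple Cycle Reservoir (SCR): a ring with a single weight, and input weights
that differ only in sign. Li, Fong and Ti\v{n}o \cite{LFT} proved that complex
SCRs approximate all contractive linear reservoirs. Fong, Li and Ti\v{n}o
\cite{FLT} proved this over the reals and studied how far the number of neurons
can be reduced.

In those theorems the reservoir being replaced is linear, so everything
nonlinear in the task is left to the readout. State-affine systems, whose
coupling matrix depends on the current input, are universal with \emph{linear}
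readouts \cite{GO}. They also describe finite-dimensional quantum reservoirs
\cite{MO} and the recurrences of selective state-space models \cite{GD}. We ask
whether rings, one weight and binary input weights can replace these reservoirs
too, and at what cost.

We show that they can, provided the input may select the order of the neurons
around the ring. Suppose the target has dimension $n\ge7$ and couplings of norm
at most $1-1/T$. At a fixed small relative accuracy and bounded readout gain,
the number $N$ of neurons needed in the worst case satisfies
\[
c\,T^{\frac{n-1}{2}}\ \le\ N\ \le\ C\,T^{\frac{n-1}{2}+\frac{2}{n-1}}\log T
\]
(Theorem~\ref{thm.main} and Corollary~\ref{cor.lower}). The upper bound does
not depend on the number of input values or channels. Up to logarithms, the
lower bound holds for every finite set of rotations generating a dense subgroup
of $SO(n)$. It applies to all simulators that contract the $\ell^1$ norm. These
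include diagonal models and the PD-SSM of Terzi\'c et al.\ \cite{T+}, whose
couplings have one complex entry per column. Thus, in the worst case, all the
free weights of these architectures can improve the exponent achieved by
single-weight rings by at most $2/(n-1)$. The results of \cite{T+,SKRC} on such
models concern the tracking of finite automata, whereas our targets have a
continuum of states.

The method of \cite{LFT,FLT} dilates the coupling to an orthogonal matrix and
moves its eigenvalues to roots of unity. For several matrices there is no
common eigenbasis in which to do this. A qualitative substitute is the theorem
of Lubotzky and Shalom \cite{LS} that representations of a free group with
finite image are dense among its unitary representations. A quantitative one is
Lax's discretization of measure-preserving maps by a matching \cite{Lax}. On the
sphere it gives $O(T^{n-1})$ neurons for orthogonal couplings. For general
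contractions, dilating first raises the dimension to about $nT$, and the bound
becomes $T^{O(nT)}$. Even in the orthogonal case, approximation of the
couplings in norm cannot beat $T^{n-1}$ (Remark~\ref{rmk.norm}). We instead
allow errors of order $T^{-1/2}$ at each step and make them cancel along every
input sequence.

The construction has three stages. Section~\ref{sec.markov} replaces
contractions by doubly stochastic matrices. Section~\ref{sec.cycle}, the core
of the paper, replaces these by fixed cycles with little increase in size.
Section~\ref{sec.scr} makes the input weights binary. The lower bounds are in
Section~\ref{sec.lower}.

\section{The setup}

We write $|\cdot|$ for the Euclidean norm of a vector and $\norm{\cdot}$ for the
operator norm of a matrix. A contraction is a real matrix of norm at most $1$.
Throughout, $\kappa=n-1$. The letters $c,C$ denote positive constants that
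depend only on $n$ and may change from line to line.

\begin{definition}
Let $\cA$ be any set. A \textbf{switched reservoir system} of dimension $n$ is a
triple $R=(W,V,h)$, where $W$ assigns a real $n\times n$ matrix $W(a)$ to each
$a\in\cA$, $V$ is a real $n\times m$ matrix, and $h:\R^n\to\R^d$ is continuous.
An input stream $(a_t,\bu_t)_{t\in\mathbb{Z}_-}$ in $\cA\times\R^m$ drives it by
\[
\x_t=W(a_t)\x_{t-1}+V\bu_t,\qquad \mathbf{y}_t=h(\x_t).
\]
\end{definition}

We assume that
\begin{enumerate}
\item $\norm{W(a)}\le\lambda$ for all $a$, where $0<\lambda<1$, and
\item the columns of $V$ have norm at most $1$, and $\norm{\bu_t}_1\le1$.
\end{enumerate}
For bounded inputs, the second assumption only fixes the scale. We call
$T=1/(1-\lambda)$ the \textbf{memory time}. The unique bounded solution is
\begin{equation}\label{eq.solution}
\x_t=\sum_{k\ge0}W(a_t)\cdots W(a_{t-k+1})V\bu_{t-k},\qquad |\x_t|\le T.
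\end{equation}
If $\cA$ has one element, these are the linear reservoirs of \cite{FLT}. A
state-affine system $\x_t=W(a_t)\x_{t-1}+b(a_t)$ is the case $V=I$,
$\bu_t=b(a_t)$.

A \textbf{full-cycle permutation} is a matrix $P$ with $Pe_i=e_{\pi(i)}$, where
the permutation $\pi$ has a single cycle.

\begin{definition}
A \textbf{switched SCR} with $N$ neurons is a system
\[
\x'_t=\lambda P_{a_t}\x'_{t-1}+V'\bu_t,\qquad \mathbf{y}'_t=h'(\x'_t),
\]
in which every $P_a$ is an $N\times N$ full-cycle permutation and every entry
of $V'$ is $\pm1$.
\end{definition}

\begin{definition}
A system with states $\x'_t$ \textbf{$\epsilon$-tracks} $R$ with
\textbf{decoder} $A$, an $n\times N$ matrix, if $|A\x'_t-\x_t|\le\epsilon T$ for
all input streams and all $t$. The \textbf{gain} of the simulation is
\[
K=\frac1T\,\max_j|Ae_j|\cdot\sup\norm{\x'_t}_1,
\]
where the supremum is over input streams and times.
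\end{definition}

The gain compares the size of the terms summed by the decoder with the size of
the target state. It bounds the amount of cancellation on which the simulation
relies.

For a word $w=(W_1,\dots,W_k)$ of contractions we put $W_w=W_k\cdots W_1$. Other
products indexed by words are written in the same way, and the empty product is
the identity.

\section{Universality of Doubly Stochastic Coupling}\label{sec.markov}

Let $n\ge3$. Let $\Sph$ be the unit sphere of $\R^n$, with geodesic distance and
uniform probability measure $\mu$. The functions $\varphi_v(x)=\sqrt n\ip{x}{v}$
embed $\R^n$ isometrically in $L^2(\mu)$. An orthogonal matrix $U$ acts on
functions by $(Uf)(x)=f(U^{-1}x)$, so $U\varphi_v=\varphi_{Uv}$. Let $F$ be the
reflection in the first coordinate. For $\sigma\in[0,1]$, the Markov operator
\[
E_\sigma=\tfrac{1+\sigma}{2}I+\tfrac{1-\sigma}{2}F
\]
on $L^2(\mu)$ sends $\varphi_v$ to $\varphi_{D_\sigma v}$, where
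$D_\sigma=\operatorname{diag}(\sigma,1,\dots,1)$. We discretize these operators
by averaging over cells, as in Ulam's method.

By \cite[Theorem 2]{GL}, a connected Ahlfors regular space of dimension $\kappa$
and finite measure can be split, for every large $r$, into $r$ sets of equal
measure and diameter $O(r^{-1/\kappa})$. Apply this to a hemisphere and reflect
by $F$. For every small $\delta>0$ we obtain a partition $\cZ$ of $\Sph$, up to
a null set, into $q$ cells of measure $1/q$ and diameter at most $\delta$, with
\[
c\delta^{-\kappa}\le q\le C\delta^{-\kappa}.
\]
The reflection $F$ exchanges the cells in pairs. Fix a point $p_z$ in each cell
$z$, and let $\Pi$ be the orthogonal projection onto the functions that are
constant on cells.

For $0<\rho\le1$ put $B_\rho f(x)=\E f(\exp_x(\rho\xi))$, with $\xi$ uniform in
the unit ball of the tangent space at $x$. The kernel of $B_\rho$ with respect
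to $\mu$ depends only on distance. It lies between $c\rho^{-\kappa}$ and
$C\rho^{-\kappa}$ up to distance $\rho$, and vanishes beyond. Hence
$B=\frac12(I+B_{5\delta})$ is a self-adjoint Markov operator with $0\le B\le I$.
We call the operators
\[
Q_U=\Pi BU\Pi,\qquad Q_\sigma=\Pi E_\sigma\Pi
\]
\textbf{layers}. We identify a layer $Q$ with the doubly stochastic matrix
$Q(z',z)=q\ip{Q1_z}{1_{z'}}$.

By the singular value decomposition, each $n\times n$ contraction factors as
$W=U_nD_{\sigma_n}U_{n-1}\cdots D_{\sigma_1}U_0$ with orthogonal $U_i$. Fix one
factorization and define the product of $2n+1$ layers
\[
Q(W)=Q_{U_n}Q_{\sigma_n}Q_{U_{n-1}}\cdots Q_{\sigma_1}Q_{U_0}.
\]
The discretization error grows only like the square root of the number of
steps. The proof is an energy argument of the kind used for quantum union
bounds \cite{Gao}.

\begin{theorem}\label{thm.markov}
For every word $w$ of $k\ge0$ contractions,
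\[
\Bigl\|\frac nq\sum_{z,z'}Q_w(z',z)\,p_{z'}p_z^\top-W_w\Bigr\|
\le C\delta\sqrt{k+1}.
\]
\end{theorem}

\begin{proof}
Write $Q_w\Pi=O_r\cdots O_1$ with $r\le C(k+1)$. Each factor is either
\emph{exact} (some $U$ or $E_\sigma$) or \emph{smoothing} ($\Pi$ or $B$). Fix
unit vectors $v,y$ and let $f_0=\varphi_v$. Put $f_j=O_jf_{j-1}$ at exact
factors and $f_j=f_{j-1}$ at smoothing factors. Every $f_j$ is then a linear
function of norm at most $1$, and $f_r=\varphi_{W_wv}$. Put $g_r=\varphi_y$ and
$g_{j-1}=O_j^*g_j$. Telescoping gives
\[
\ip{W_wv}{y}-\ip{Q_w\Pi\varphi_v}{\varphi_y}
=\ip{f_r}{g_r}-\ip{f_0}{g_0}
=\sum_{j\text{ smoothing}}\ip{(I-O_j)f_j}{g_j}.
\]
At a smoothing factor, $\ip{(I-O_j)f_j}{f_j}\le C\delta^2$ because $f_j$ is
$\sqrt n$-Lipschitz. Since $0\le O_j\le I$, we also have
\[
\ip{(I-O_j)g_j}{g_j}\le\ip{(I-O_j^2)g_j}{g_j}
=\norm{g_j}_2^2-\norm{g_{j-1}}_2^2 .
\]
All factors contract $L^2(\mu)$, so these differences sum to at most $1$. Apply
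the Cauchy--Schwarz inequality first to each positive form $I-O_j$ and then to
the sum over $j$. This bounds the error by $C\delta\sqrt r$. Replacing
$\varphi_v$ and $\varphi_y$ on each cell by their values at $p_z$ costs a
further $C\delta$.
\end{proof}

The operator $B$ was included to make these Markov chains spread out, whatever
the input does.

\begin{lemma}\label{lm.spread}
If $w$ has length $k$ and $1\le k\le\delta^{-2}$, then every entry of $Q_w$ is
at most $Ck^{-\kappa/2}$.
\end{lemma}

The proof, by Nash's method \cite{Nash}, is in Appendix~\ref{pf.spread}.

\section{Universality of Switched Cyclic Coupling}\label{sec.cycle}

A Markov chain uses fresh randomness at every step, while a reservoir has to
reuse the same permutations. We will draw the random choices once and freeze
them into the wiring. For this to work, each choice must affect only a bounded
number of cells. Write $[M]=\{1,\dots,M\}$.

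\begin{definition}\label{def.local}
An \textbf{$(M,\Delta)$-local realization} of a layer $Q$ is a random
permutation $\pi$ of $\cZ\times[M]$ which is a function of finitely many
independent random variables, called \textbf{coins}, together with nonempty
sets $I(z)$ of coins, such that:
\begin{enumerate}
\item the restriction of $\pi$ to $\{z\}\times[M]$ is determined by the coins in
$I(z)$;
\item $|I(z)|\le\Delta$, and each coin lies in at least one and at most $\Delta$
of the sets $I(z)$;
\item for every $(z,i)$, the cell of $\pi(z,i)$ has distribution $Q(\cdot,z)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm.local}
There are $M$ and $\Delta$, depending only on $n$, such that every layer has an
$(M,\Delta)$-local realization.
\end{lemma}

Birkhoff's theorem gives the third property, but says nothing about the first
two. Their proof uses the simple connectedness of the sphere and is in
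Appendix~\ref{pf.local}.

We can now dilate all contractions at once. Put
\[
\alpha=\frac{\kappa}{2}+\frac{2}{\kappa}=\frac{n-1}{2}+\frac{2}{n-1}.
\]
For $n\ge7$ we have $\alpha\ge10/3$.

\begin{theorem}\label{thm.cycle}
Let $n\ge7$, let $H\ge1$ be an integer, let $0<\epsilon\le\frac12$, and put
$G=H/\epsilon^2$. There exist an integer $N$ with
$G^3\le N\le CG^\alpha\log G$, an $n\times N$ matrix $X$ with unit columns, and a
map $W\mapsto P(W)$ from the $n\times n$ contractions to the $N\times N$
full-cycle permutations, such that
\[
\Bigl\|\frac nN\,X\,P(W_k)\cdots P(W_1)\,X^\top-W_k\cdots W_1\Bigr\|\le\epsilon
\]
for all $0\le k\le H$ and all contractions $W_1,\dots,W_k$. The map $P$ takes at
most $(CG)^{n^2}$ values.
\end{theorem}

\begin{proof}
We may divide $\epsilon$ by a constant. So it suffices to obtain error
$C\epsilon$ when $\epsilon$ is small, and in particular when $G$ is large.

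Let $\mathcal W$ be an $(\epsilon/H)$-net of the contractions with at most
$(3G)^{n^2}$ elements. Rounding each letter to $\mathcal W$ changes a product of
length at most $H$ by at most $\epsilon$. We therefore need only define $P$ on
$\mathcal W$. Set
\[
\delta=G^{-1/2},\qquad L=\lceil G^{2/\kappa}\log G\rceil,\qquad
\Omega=\mathbb{Z}_L\times\cZ\times[M].
\]
The set $\Omega$ of neurons has size $N=LqM$, which is of order
$G^\alpha\log G$. The column of $X$ at $\omega=(\tau,z,i)$ is $p(\omega)=p_z$.

For each $W\in\mathcal W$, $\tau\in\mathbb Z_L$ and $1\le j\le 2n+1$, draw an
independent local realization of the $j$th layer of $Q(W)$, counted in order of
application. Call it the \emph{gate} $(W,\tau,j)$. Define a permutation $\pi_W$
of $\Omega$ as follows: given $(\tau,z,i)$, pass $(z,i)$ through the gates
$(W,\tau,1),\dots,(W,\tau,2n+1)$, and add $1$ to the counter $\tau$. For a word
$w$ over $\mathcal W$ let
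\[
Y_w=\frac nN\sum_{\omega\in\Omega}p(\pi_w\omega)\,p(\omega)^\top .
\]

\emph{Step 1: one trajectory.}
Fix a word of length $t\le G$ and a starting neuron. The sequence of gates that
its trajectory visits is not random. Let $z_s$ be the cell from which it makes
its $s$th pass through a gate. A \emph{clash} is a pair of passes $r<s$ through
the same gate with $I(z_r)\cap I(z_s)\ne\emptyset$.

Compare this with the ideal trajectory, for which all coins are redrawn before
each pass. By Definition~\ref{def.local}(3), the cells of the ideal trajectory
form a Markov chain whose transition matrices are the layers. For the real
trajectory, reveal only the coins in $I(z_s)$ at pass $s$. Before the first
clash, the revealed coins are all new. The two trajectories can thus be coupled
so that they agree until they enter a clashing pass, which they do together.

Two passes through the same gate are $bL$ letters apart for some integer
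$b\ge1$, so $bL-1$ complete letters lie between them. Multiplication by doubly
stochastic matrices does not increase the largest entry of a matrix. By
Lemma~\ref{lm.spread}, in the ideal chain each value of $z_s$ therefore has
probability at most $C(bL)^{-\kappa/2}$ given $z_r$. At most $\Delta^2$ values
produce a clash. Summing over $r$ and $b$,
\begin{equation}\label{eq.clash}
\Pr(\text{a clash occurs})\le Ct\sum_{b\ge1}(bL)^{-\kappa/2}
\le\frac{Ct}{G\log G}.
\end{equation}
Average over the starting neuron and apply Theorem~\ref{thm.markov}. For all
words of length at most $H$ we get
\begin{equation}\label{eq.mean}
\norm{\E Y_w-W_w}\le C\delta\sqrt{H+1}+CH/G\le C\epsilon .
\end{equation}

\emph{Step 2: all words at once.}
We use McDiarmid's inequality \cite{McD}. If changing the $i$th of several
independent variables changes a real function by at most $d_i$, then the
function deviates from its mean by more than $s$ with probability at most
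$2\exp(-2s^2/\sum d_i^2)$.

Let $w$ have length at most $H$, and let $W$ occur $k_W$ times in it. Changing
one coin of a gate $(W,\tau,j)$ alters that gate at no more than $\Delta M$
arguments. All the maps are bijections, so at most $\Delta Mk_W$ of the $N$
trajectories ever enter the gate at one of these arguments. The other
trajectories are unchanged. Each entry of $Y_w$ thus changes by at most
$Ck_W/N$. The gates of $W$ have at most $CN$ coins in total, so
$\sum d_i^2\le C\sum_Wk_W^2/N\le CH^2/N$. Hence
\[
\Pr\bigl(\norm{Y_w-\E Y_w}>\epsilon\bigr)\le2n^2\exp(-c\epsilon^2N/H^2).
\]
There are at most $\exp(CH\log G)$ words. Since $G\ge H$,
\[
\frac{\epsilon^2N}{H^2}=\frac{N}{GH}\ge cG^{\alpha-3}H\log G .
\]
As $\alpha>3$ and $G$ is large, a union bound and \eqref{eq.mean} show that,
with probability at least $3/4$,
\begin{equation}\label{eq.allwords}
\norm{Y_w-W_w}\le C\epsilon\quad\text{for all words of length at most }H.
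\end{equation}

\emph{Step 3: there are few cycles.}
Fix $W$, and let $\operatorname{len}(\omega)$ be the length of the cycle of
$\pi_W$ through $\omega$. If $\operatorname{len}(\omega)\le t$, then the
trajectory of $\omega$ under $t+1$ repetitions of $W$ has a clash. Use
\eqref{eq.clash} for $t\le G-1$ and the trivial bound for larger $t$. This gives
\[
\E\,\frac1{\operatorname{len}(\omega)}
=\sum_{t\ge1}\frac{\Pr(\operatorname{len}(\omega)\le t)}{t(t+1)}\le\frac CG .
\]
The number of cycles of $\pi_W$ equals
$\sum_\omega1/\operatorname{len}(\omega)$, so its mean is at most $CN/G$.
Changing a coin multiplies $\pi_W$ by at most $\Delta M$ transpositions, and
changes the number of cycles by at most $\Delta M$. By McDiarmid's inequality,
that number exceeds its mean by $N/G$ with probability at most
$2\exp(-cN/G^2)\le2\exp(-cG)$. So, with probability at least $3/4$, every
$\pi_W$ with $W\in\mathcal W$ has at most $CN/G$ cycles. Fix coins for which
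this and \eqref{eq.allwords} both hold.

\emph{Step 4: joining the cycles.}
Choose points $\omega_1,\dots,\omega_r$, one on each cycle of $\pi_W$. Redefine
the image of $\omega_i$ to be $\pi_W(\omega_{i+1})$, with indices modulo $r$. The
result has a single cycle, and we let $P(W)$ be its matrix. It differs from
$\pi_W$ at no more than $CN/G$ points. Along a word of length at most $H$, at
most $CHN/G=C\epsilon^2N$ trajectories are affected. Therefore
$\norm{\frac nNXP_wX^\top-Y_w}\le C\epsilon^2$, and \eqref{eq.allwords} finishes
the proof.
\end{proof}

\section{From Switched Cycles to Switched SCR}\label{sec.scr}

It remains to make the input weights binary. This needs no additional neurons,
and it gives the main theorem.

\begin{theorem}\label{thm.main}
Let $n\ge7$, $0<\lambda<1$ and $0<\epsilon\le\frac12$. Put $T=1/(1-\lambda)$ and
$T_\epsilon=T\epsilon^{-2}\log(1/\epsilon)$. There exist an integer
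\[
N\le C\,T_\epsilon^{\frac{n-1}{2}+\frac{2}{n-1}}\log T_\epsilon ,
\]
an $n\times N$ matrix $A$, a map $P$ from the $n\times n$ contractions to the
$N\times N$ full-cycle permutations, and a map $s$ from the unit ball of $\R^n$
to $\{-1,1\}^N$, with the following property. For every switched reservoir
system $R=(W,V,h)$ of dimension $n$ with $\norm{W(a)}\le\lambda$ and
$V=[v_1\ \cdots\ v_m]$, the switched SCR given by
\[
P_a=P(W(a)/\lambda),\qquad V'=[s(v_1)\ \cdots\ s(v_m)]
\]
$\epsilon$-tracks $R$ with decoder $A$ and gain at most $n$.
\end{theorem}

\begin{proof}
Again it suffices to obtain error $C\epsilon T$ for small $\epsilon$. Let
$H=\lceil T\log(1/\epsilon)\rceil$, so that $\lambda^H\le\epsilon$. Take
$G,N,X,P$ from Theorem~\ref{thm.cycle} and put $A=\frac nNX$.

Fix an $\epsilon$-net of the unit ball with at most $(3/\epsilon)^n$ points. For
each $v$ in the net, draw independent signs $s(v)_\omega$ with means
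$\ip{p(\omega)}{v}$. Then $\E s(v)=X^\top v$. Each coordinate of
$AP_w(s(v)-X^\top v)$ is a sum of $N$ independent centered terms bounded by
$2n/N$. Hence this vector has norm greater than $\epsilon$ with probability at
most $2n\exp(-c\epsilon^2N)$. For words of length at most $H$ there are at most
$\exp(CH\log G)$ pairs $(P_w,v)$, while $\epsilon^2N\ge HG^2$. So one choice of
signs works for all pairs. Extend $s$ to the unit ball by rounding to the net.
Then
\[
|AP_ws(v)-W_wv|\le3\epsilon
\]
whenever $|v|\le1$ and $w$ is a word of at most $H$ contractions. For longer
words the left side is at most $n+1$, since the columns of $A$ have norm $n/N$.

Apply these bounds to words in the contractions $W(a)/\lambda$. By
\eqref{eq.solution} and $\norm{\bu_t}_1\le1$,
\[
|A\x'_t-\x_t|\le3\epsilon\sum_{k\le H}\lambda^k+(n+1)\sum_{k>H}\lambda^k
\le(n+4)\epsilon T.
\]
Finally $\norm{\x'_t}_1\le NT$, so the gain is at most $n$.
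\end{proof}

A system of dimension less than $7$ can be padded with zeros, which gives the
exponent $10/3$. In particular, the following holds in every dimension.

\begin{corollary}\label{cor.universal}
Let $\eta>0$.
\begin{enumerate}
\item For every switched reservoir system $R=(W,V,h)$ there is a switched SCR,
with the same $\lambda$ and with readout $h'(\x')=h(A\x')$, whose outputs are
within $\eta$ of those of $R$ on all input streams.
\item Let $\cA$ be a compact metric space and let $0<\lambda<1$. Every
time-invariant causal fading memory filter with inputs in $\cA$ and outputs in
$\R^d$ is uniformly within $\eta$ of a switched SCR with weight $\lambda$,
constant drive $\bu_t=1$ and a linear readout.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorem~\ref{thm.main} and the uniform continuity of $h$
on the ball of radius $2T$.

For (2), the filter is given by a continuous function on the compact space
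$\cA^{\mathbb Z_-}$. It is therefore within $\eta/2$ of a function of
$[a_t],\dots,[a_{t-k+1}]$, for some $k$ and some map $a\mapsto[a]$ to a finite
alphabet. Take an orthonormal basis $e_w$ indexed by the words of length at most
$k$ in that alphabet. Put $V=e_\emptyset$, and let $W(a)e_w=\lambda e_{[a]w}$ if
$w$ has length less than $k$ and $W(a)e_w=0$ otherwise. Then
$\x_t=\sum_{j\le k}\lambda^je_{[a_t]\cdots[a_{t-j+1}]}$, so the function is
linear in $\x_t$. Now apply (1).
\end{proof}

When $\cA$ has one element, part (1) is the main theorem of \cite{FLT}.

\section{Lower Bounds on the Reservoir Size}\label{sec.lower}

We now show that the size in Theorem~\ref{thm.main} is close to optimal within
a much larger class. An \textbf{$\ell^1$-contractive simulator} is a system
\[
\x'_t=W'(a_t)\x'_{t-1}+b(a_t,\bu_t)\in\mathbb C^N,\qquad
\sup_{a,i}\sum_j|W'(a)_{ji}|<1,
\]
with $b$ bounded. Its decoder may be complex. Neuron $j$ is \emph{reachable from
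$i$ in $\ell$ steps} if $(W'_w)_{ji}\ne0$ for some word $w$ over $\cA$ of length
at most $\ell$.

The argument shows that a bounded number of reachable neurons forces a loss of
signal in each block of inputs. It is in the spirit of bounds on the classical
memory needed to follow a rotating qubit \cite{GH}.

\begin{lemma}\label{lm.cap}
Let $n\ge3$, let $x,y_1,\dots,y_\nu$ be unit vectors in $\mathbb C^n$, and let
$g$ be Haar distributed in $SO(n)$. Then
$\E\max_j|\ip{gx}{y_j}|\le1-c\nu^{-2/\kappa}$.
\end{lemma}

\begin{proof}
The matrix $\Sigma=\operatorname{Re}(xx^*)$ is positive semidefinite, with trace
$1$ and rank at most $2$. So for some $d\in\{1,2\}$ its $d$th and $(d+1)$st
largest eigenvalues differ by at least $1/3$. Let $E$ be the span of its top $d$
eigenvectors. For a unit vector $y$, with $\norm{\cdot}_F$ the Frobenius norm,
\[
2-2|\ip{gx}{y}|^2=\norm{gxx^*g^\top-yy^*}_F^2
\ge\norm{g\Sigma g^\top-\operatorname{Re}(yy^*)}_F^2 .
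\]
Suppose that $g$ and $g'$ both satisfy $|\ip{gx}{y}|^2\ge1-r^2$, where
$0<r\le1$. Then $g\Sigma g^\top$ and $g'\Sigma g'^\top$ are within $Cr$ of each
other. Because of the spectral gap, so are the projections onto $gE$ and $g'E$.
Now $gE$ is uniform on a Grassmannian of dimension $d(n-d)\ge\kappa$. Hence
$\Pr(|\ip{gx}{y}|^2\ge1-r^2)\le Cr^\kappa$.

Choose $r=c\nu^{-1/\kappa}$ with $c$ small. With probability at least $1/2$, all
$\nu$ inner products then have modulus at most $1-r^2/2$.
\end{proof}

\begin{theorem}\label{thm.lower}
Let $n\ge3$ and $\lambda=1-1/T$. Let $R$ have couplings $W(a)=\lambda U_a$ with
$U_a\in SO(n)$, and let $V$ be a single unit column. Suppose that every element
of $SO(n)$ is at distance less than $1/T$, in operator norm, from a product of
at most $\ell$ of the $U_a$.

Suppose an $\ell^1$-contractive simulator $\epsilon$-tracks $R$ with gain $K$,
where $\epsilon\le1/(4n)$. If at most $\nu$ neurons are reachable from any one
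neuron in $\ell$ steps, then
\[
\nu\ge c\left(\frac{\lfloor T/(2\ell)\rfloor}{\log(7nK)}\right)^{\frac{n-1}{2}} .
\]
In particular, the number $N$ of neurons satisfies this bound.
\end{theorem}

\begin{proof}
Fix any past switching sequence. By \eqref{eq.solution}, the target state is
$\sum_k\lambda^ku_{-k}\xi_k$ with unit vectors $\xi_k$. Since
$\norm{\xi_k}_1\ge1$, some coordinate $i$ has
$\sum_k\lambda^k|(\xi_k)_i|\ge T/n$. A choice of signs $u_{-k}$ thus produces a
state $x$ with $|x|\ge T/n$, and the opposite signs produce $-x$. Let $\zeta$ be
half the difference of the two corresponding simulator states. Then
$\max_j|Ae_j|\cdot\norm{\zeta}_1\le KT$.

Continue both input streams by the same word $w$, with zero drive. The terms $b$
cancel in the difference, so $|AW'_w\zeta-\lambda^{|w|}U_wx|\le\epsilon T$, where
$|w|$ is the length of $w$. If $|w|\le T/2$, then $\lambda^{|w|}\ge1/2$. With
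$\xi=x/|x|$, it follows that
\begin{equation}\label{eq.corr}
\operatorname{Re}\,(U_w\xi)^\top AW'_w\zeta\ge\frac{T}{2n}-\epsilon T
\ge\frac{T}{4n}.
\end{equation}

By compactness there is a measurable choice of words $w(g)$, taking finitely
many values, with $|w(g)|\le\ell$ and $\norm{U_{w(g)}-g}<1/T$. Let $g$ be Haar
distributed. For a complex $N\times n$ matrix $Y$ whose rows are the vectors
$Y_i$, define
\[
\norm{Y}_*=\sum_i|Y_i|,\qquad
\mathcal TY=\E\bigl[W'_{w(g)}\,Y\,U_{w(g)}^\top\bigr].
\]
Choose unit vectors $y_j$ with $\ip{(\mathcal TY)_j}{y_j}=|(\mathcal TY)_j|$. Let
$J(i)$ be the set of neurons reachable from $i$ in $\ell$ steps. The columns of
$W'_{w(g)}$ have $\ell^1$ norm at most $1$, so Lemma~\ref{lm.cap} gives
\[
\norm{\mathcal TY}_*\le\sum_i\E\max_{j\in J(i)}|\ip{U_{w(g)}Y_i}{y_j}|
\le\Bigl(1-c\nu^{-2/\kappa}+\frac1T\Bigr)\norm{Y}_* .
\]

Let $w$ be a concatenation of $k=\lfloor T/(2\ell)\rfloor$ independent copies of
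$w(g)$. Then
\[
\E\,(U_w\xi)^\top AW'_w\zeta
=\sum_j(Ae_j)^\top\bigl(\mathcal T^k(\zeta\xi^\top)\bigr)_j .
\]
Since $\norm{\zeta\xi^\top}_*=\norm{\zeta}_1$, comparison with \eqref{eq.corr}
yields
\[
\frac{T}{4n}\le KT\exp\Bigl(\frac12-ck\nu^{-2/\kappa}\Bigr).
\]
As $4e^{1/2}<7$, we conclude that $ck\nu^{-2/\kappa}\le\log(7nK)$.
\end{proof}

\begin{corollary}\label{cor.lower}
Let $n\ge3$ and $\epsilon\le1/(4n)$, and let $T$ be large. Consider
$\ell^1$-contractive simulators with $N$ neurons that $\epsilon$-track a target
with gain $K$.
\begin{enumerate}
\item There is a target of dimension $n$ and memory time $T$, with $\cA=[0,1]$
and $W$ continuous, for which $N\ge c\,(T/\log(7nK))^{(n-1)/2}$.
\item For the same target, if $W'(a)=D(a)P$ with $D(a)$ diagonal and $P$ a fixed
permutation, then $K\ge ce^{cT}$, however large $N$ is.
\item Fix finitely many rotations $U_a$ that generate a dense subgroup of
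$SO(n)$. For the target with $W(a)=\lambda U_a$ and $V$ a unit column,
\[
N\ge c'\left(\frac{T}{\log^3T\,\log(7nK)}\right)^{\frac{n-1}{2}},
\]
where $c'>0$ depends only on the rotations.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), let $U_a$ be a continuous path through all rotations of all coordinate
planes. By Givens elimination, Theorem~\ref{thm.lower} applies with
$\ell=n(n-1)/2$. For (2), we may take $\nu=\ell+1$.

For (3), we use a result of Varj\'u \cite[Lemma 5 and Theorem 6]{Var}. If a
finite set contains the identity and generates a dense subgroup of a compact
connected semisimple Lie group, then its products of length $O(\log^3(1/\eta))$
are $\eta$-dense in the group. So we may take $\ell=O(\log^3T)$.
\end{proof}

Part (2) explains why the input is allowed to reorder the ring. A fixed ring
with input-dependent weights needs exponentially precise cancellation.

\begin{remark}\label{rmk.norm}
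The key step of \cite{FLT} finds a cycle $P$ and orthogonal matrices $S,D$ with
$\norm{S^\top PS-U\oplus D}<\eta$. Suppose this holds for all $U\in SO(n)$ with
a common $N\times N$ matrix $S$. Let $J$ consist of the first $n$ columns of
$S$, and let $J_i$ be the rows of $J$. Then $\norm{PJ-JU}_F^2\le n\eta^2$, so
\[
\sum_i\min_j|U^\top J_i-J_j|^2\le n\eta^2 .
\]
For Haar distributed $U$, a union bound over $N$ spherical caps shows that the
$i$th term has mean at least $cN^{-2/\kappa}|J_i|^2$. Since $\sum_i|J_i|^2=n$,
we get $N\ge c\eta^{-\kappa}$. Adding up such errors over $T$ steps calls for
$\eta=O(1/T)$, and hence $N\ge cT^{n-1}$.
\end{remark}

\begin{remark}\label{rmk.timer}
The gap between our bounds is the length $L$ of the counter in
Theorem~\ref{thm.cycle}. It disappears if the permutations may also depend on
$t$ modulo $H$ and need not be full cycles. In that case take $L=H$, supply the
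counter from outside, and keep only the $qM$ neurons $\cZ\times[M]$. No gate is
used twice in $H$ steps, so there are no clashes. For a fixed word and starting
time, at most $CHq$ coins matter, and each changes $Y_w$ by at most $C/q$. The
exponent in Step 2 becomes $c\epsilon^2q/H\ge cG^2$, which is enough for a union
bound over words and starting times. The signs are chosen as before.

The proof of Corollary~\ref{cor.lower}(1) also applies to such simulators. There
all blocks can be given length exactly $\ell$, and $\mathcal T^k$ becomes a
product of $k$ operators with the same norm bound. So for $n\ge7$, fixed
$\epsilon\le1/(4n)$ and gain at most $n$, the optimal worst-case size in this
model has exact order $T^{(n-1)/2}$.
\end{remark}

\section{Conclusion}

Rings, one weight and binary input weights can replace every contractive
state-affine reservoir, with linear decoding, once the input selects the order
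of the ring. For a target of dimension $n\ge7$, the worst-case cost is a power of
the memory time with exponent between $\frac{n-1}{2}$ and
$\frac{n-1}{2}+\frac{2}{n-1}$. The lower bound is shared by all
$\ell^1$-contractive architectures. Within that class, passing to minimal
complexity costs little. Compared with dense noncommuting couplings, the whole
class pays a power of $T$ that grows linearly with $n$.

Three questions remain open. We do not know the exact exponent for
time-invariant cycles. Our lower bound says nothing when the gain is exponential
in $T$. Finally, the cycles are obtained by random sampling, and an explicit
construction would be of value for hardware.

\section{Appendix: deferred proofs}

\subsection{Proof of Lemma~\ref{lm.spread}}\label{pf.spread}

\begin{proof}
Let $\rho=5\delta$. For $0<r\le1$ define
\[
\mathcal E_r(f)=\ip{(I-B_r)f}{f}=\tfrac12\,\E\,|f(x)-f(\exp_x(r\xi))|^2,
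\]
where $x$ has law $\mu$ and $\xi$ is uniform in the unit tangent ball at $x$. The
geodesic flow preserves the law of $(x,\xi)$. Cutting a geodesic into $j$ equal
pieces therefore gives $\mathcal E_{j\rho}(f)\le j^2\mathcal E_\rho(f)$ for each
positive integer $j$ with $j\rho\le1$. For a probability density $f$, the bound
on the kernel of $B_{j\rho}$ now gives a constant $C_0$ with
\[
\norm f_2^2=\mathcal E_{j\rho}(f)+\ip{B_{j\rho}f}{f}
\le j^2\mathcal E_\rho(f)+C_0(j\rho)^{-\kappa}.
\]
Moreover,
$\norm f_2^2-\norm{Bf}_2^2\ge\ip{(I-B)f}{f}=\frac12\mathcal E_\rho(f)$. Hence
\begin{equation}\label{eq.nash}
\norm f_2^2\ge2C_0(j\rho)^{-\kappa}
\quad\Longrightarrow\quad
\norm{Bf}_2^2\le\Bigl(1-\frac1{4j^2}\Bigr)\norm f_2^2 .
\end{equation}

The operators $\Pi,B,U,E_\sigma$ and their adjoints preserve probability
densities and do not increase the $L^2$ norm. Start from $f=q1_z$, for which
$\norm f_2^2=q\le C\rho^{-\kappa}$, and use \eqref{eq.nash} successively with
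$j=1,2,4,\dots$. Each stage lowers the bound by a constant factor and takes at
most $Cj^2$ applications of $B$. So after $Cj^2$ applications in total, the
squared norm is at most $2C_0(j\rho)^{-\kappa}$. Every letter contains a factor
$B$. Thus, for a word $w'$ of length $s\le\delta^{-2}$,
\[
\norm{Q_{w'}(q1_z)}_2^2\le Cq(1+s)^{-\kappa/2},
\]
and the same holds for $Q_{w'}^*$. Write $Q_w=Q_{w''}Q_{w'}$, where $w'$ and
$w''$ have lengths $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Then
\[
Q_w(z',z)=\frac1q\ip{Q_{w'}(q1_z)}{Q_{w''}^*(q1_{z'})}\le Ck^{-\kappa/2}.
\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lm.local}}\label{pf.local}

\begin{proof}
For $Q_\sigma$, take one coin for each pair $\{z,Fz\}$. With probability
$(1-\sigma)/2$, exchange $(z,i)$ with $(Fz,i)$ for all $i$. This works for any
$M$.

Now let $Q=Q_U$. We will round $MQ$ to a random integer matrix with the same row
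and column sums. Rounding along cycles of a bipartite graph is a standard device
\cite{GKPS}. Here the cycles must be short and must be rounded independently.

Form a bipartite graph with a left vertex at $Up_z$ and a right vertex at $p_z$
for each cell $z$. Join a left and a right vertex if their distance is at most
$7\delta$. By a volume comparison, all degrees are at most $C$. Call an edge
\emph{short} if its length is at most $3\delta$, and \emph{long} otherwise. View
$Q(z',z)$ as a weight on the edge from left $z$ to right $z'$. The matrix $Q$
vanishes off the edges. On a short edge, all points of $Uz$ are within $5\delta$
of all points of $z'$, so
\begin{equation}\label{eq.short}
Q(z',z)\ge c\,\delta^{-\kappa}/q\ge c_0,
\end{equation}
where $c_0>0$ depends only on $n$.

A \emph{circulation} is a real matrix supported on the edges with zero row and
column sums. We identify a walk with the integer matrix that counts its
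left-to-right steps with sign $+1$ and its other steps with sign $-1$. Closed
walks are circulations, and they span all circulations.

\emph{Step 1: a spanning family of short closed walks.}
For each $p\in\Sph$ choose a left vertex $l(p)$ and a right vertex $r(p)$ within
$\delta$ of $p$. If $p$ and $p'$ are within $\delta$ of each other, let $[p,p']$
be the walk $l(p)\to r(p)\to l(p')$. Both of its edges are short. For a vertex
$v$ located at $p$, let $\beta_v$ be a walk of at most two short edges from $v$
to $l(p)$.

Given an edge $e$ from a left vertex $v$ to a right vertex $v'$, divide the
geodesic between their locations into seven equal parts by points
$p_0,\dots,p_7$. Put
\[
\tilde e=\beta_v+[p_0,p_1]+\dots+[p_6,p_7]-\beta_{v'} .
\]
This is a walk of at most $18$ short edges from $v$ to $v'$. Let $\Gamma$
consist of the walks $\gamma_e=e-\tilde e$ for long edges $e$, and of all
nonempty closed walks of length at most $19$ that use only short edges. At most
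$C$ members of $\Gamma$ pass through any vertex. A long edge $e$ occurs only in
$\gamma_e$, with coefficient $1$.

We claim that $\Gamma$ spans all circulations. Modulo the span of $\Gamma$ we
have $e\equiv\tilde e$ for every edge. We also have
\begin{equation}\label{eq.triangle}
[p,p']+[p',p]\equiv0,\qquad[p,p']+[p',p'']+[p'',p]\equiv0
\end{equation}
whenever the points are pairwise within $\delta$. Take any closed walk and
replace each edge $e$ by $\tilde e$. The terms $\beta_v$ cancel. What remains is
congruent to a sum $\sum_i[p_i,p_{i+1}]$ along a closed piecewise geodesic
curve. By \eqref{eq.triangle}, subdividing the curve does not change the class
of this sum.

Since $n\ge3$, the sphere is simply connected, and the curve extends to a
continuous map of a disc. Triangulate the disc so that the points mapped to the
$p_i$ are among the boundary vertices and each triangle has image of diameter
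at most $\delta$. Add the relations \eqref{eq.triangle} over all triangles. The
interior edges cancel, so the sum along the boundary is congruent to $0$. This
proves the claim.

\emph{Step 2: rounding.}
By Birkhoff's theorem, some permutation matrix is supported on the edges. Let
$\Lambda_0$ be $M$ times that matrix. Then $MQ-\Lambda_0$ is a circulation, so
\[
MQ=\Lambda_0+\sum_{\gamma\in\Gamma}t_\gamma\gamma
\]
for some real numbers $t_\gamma$. Draw independent variables
$\theta_\gamma\in\{\lfloor t_\gamma\rfloor,\lceil t_\gamma\rceil\}$ with means
$t_\gamma$, and put $\Lambda=\Lambda_0+\sum_\gamma\theta_\gamma\gamma$. This is
an integer matrix with all row and column sums equal to $M$, and
$\E\Lambda=MQ$.

On a long edge $e$ we have
$\Lambda(e)=\Lambda_0(e)+\theta_{\gamma_e}\ge\lfloor MQ(e)\rfloor\ge0$. On a
short edge, $|\Lambda(e)-MQ(e)|\le\sum_\gamma|\gamma(e)|\le C_1$, where $C_1$
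depends only on $n$. Fix an integer $M\ge C_1/c_0$. By \eqref{eq.short},
$\Lambda$ is then always nonnegative.

\emph{Step 3: the permutation.}
Fix an ordering of the cells. As a source, cut $\{z\}\times[M]$ into consecutive
blocks of sizes $\Lambda(z',z)$, with $z'$ in order. As a destination, cut
$\{z'\}\times[M]$ into consecutive blocks of sizes $\Lambda(z',z)$, with $z$ in
order. Map each source block increasingly onto the corresponding destination
block. Let $\pi$ be this bijection, preceded by an independent uniform shuffle
of each set $\{z\}\times[M]$.

The coins are the shuffles and the variables $\theta_\gamma$. Let $I(z)$ consist
of the shuffle at $z$ and of those $\theta_\gamma$ for which $\gamma$ visits a
neighbor of the left vertex $z$. These coins determine the shuffle at $z$ and
all rows of $\Lambda$ indexed by neighbors of $z$, so they determine $\pi$ on
$\{z\}\times[M]$. The bounds on degrees and walk lengths give property (2) of
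Definition~\ref{def.local}. Given $\Lambda$, the cell of $\pi(z,i)$ equals $z'$
with probability $\Lambda(z',z)/M$. Taking expectations gives property (3).
\end{proof}

\end{document}
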